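# Lower Bounds for the Inverse Ordered 1-Median Problem on Almost Unweighted Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to change the edge lengths of a star, within given bounds and at least cost, so that its center becomes an ordered 1-median. Nguyen solved the unweighted case in $O(n^2)$ time in 2017. We determine how far this result can be improved. For arbitrary nonnegative multipliers, the unweighted problem has complexity $\Theta(n\log n)$ in the algebraic computation tree model. If a single leaf has any fixed positive rational weight other than 1, the problem becomes strongly *NP*-hard, even with uniform costs and three distinct multiplier values. With unrestricted multipliers, deciding feasibility on these stars is also *NP*-hard, so no polynomial-time approximation exists unless $P=NP$. For nondecreasing multipliers, a bounded number of exceptional leaves can be handled in polynomial time, but two weight values and general costs give strong *NP*-hardness.

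*Keywords.* Inverse optimization, Ordered median function, Star, Lower bound, Strong *NP*-hardness.

## 1. Introduction

An inverse location problem asks for the cheapest change of the data that makes a given site optimal. For the median objective, Burkard et al. [3] solved the problem with variable vertex weights on trees in $O(n\log n)$ time. For the center objective, Cai et al. [4] proved *NP*-hardness on networks, while Alizadeh and Burkard [1] gave efficient algorithms on trees. Both objectives are special ordered median functions; see Nickel and Puerto [13].

For ordered median functions and variable edge lengths, Gassner [6] proved *NP*-hardness of the convex problem on unweighted trees and of the $k$-centrum problem on weighted trees. Nguyen and Chassein [11] solved the convex problem on trees under the Chebyshev norm. Later hardness results concern variable weights or coordinates on the line [12] and the anti-$k$-centrum objective on trees [14].

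The closest work is that of Nguyen [10], who obtained two results on stars. The first is an $O(n^2)$ algorithm for unweighted stars, which applies to arbitrary nonnegative multipliers. The second is the *NP*-hardness of the inverse $k$-centrum problem on weighted stars. That reduction stores the numbers of a partition instance in the vertex weights. It therefore does not give strong *NP*-hardness, and it leaves open whether the algorithm extends to stars with few distinct weights.

We show that a single exceptional weight prevents such an extension. Call a star *flat* if, for some $w>0$, every leaf has weight $0$ or $w$ and the center has weight at most $w$. Flat stars can be solved in $O(n\log n)$ time. For general multipliers, every class of stars that is closed under deleting and duplicating leaves, and contains a star that is not flat, is strongly *NP*-hard. Our hardness results use multipliers other than those of the $k$-centrum, so they complement the hardness theorem of [10].

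Section 2 gives the optimality criteria. Section 3 proves the $\Theta(n\log n)$ bound. Section 4 contains the main results, on stars with one exceptional weight. Section 5 treats nondecreasing multipliers.

## 2. Problem Definition and Optimality Criteria

A star has a center $v_0$, leaves $v_1,\dots,v_n$, weights $w_0,\dots,w_n\ge0$ and edge lengths $\ell_1,\dots,\ell_n\geq 0$. Let $\lambda_0,\dots,\lambda_n\ge0$ be multipliers. For any point $\rho$ of the star, possibly inside an edge, put

$$f(\rho)=\sum_{r=0}^n\lambda_r w_{(r)}d(\rho,v_{(r)}),$$

where the permutation $(\cdot)$ sorts the weighted distances nondecreasingly. Such a permutation is *feasible* at $\rho$, and $r$ is the *rank* of $v_{(r)}$. An ordered 1-median is a point minimizing $f$.

In the inverse problem, $\ell_i$ may be replaced by any value in $[\ell_i-\bar q_i,\ell_i+\bar p_i]$, where $0\le\bar q_i\le\ell_i$ and $\bar p_i\ge0$. A unit of increase costs $c_i^+\ge0$ and a unit of decrease costs $c_i^-\ge0$. A solution is feasible if it makes $v_0$ an ordered 1-median, and we seek one of minimum total cost. The costs are *uniform* if all $c_i^\pm$ equal 1.

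Let $\rho_i(t)$ be the point of edge $i$ at distance $t$ from $v_0$. The function $f(\rho_i(t))$ is continuous and piecewise linear. For all but finitely many $t$, its slope is

$$\sum_{j\ne r}\lambda_jw_{(j)}-\lambda_rw_i,\qquad\text{where } r \text{ is the rank of } v_i. \tag{1}$$

For nondecreasing multipliers, $f$ is the maximum over all permutations of the corresponding sums. It is then convex on each edge, which gives the following known criterion.

**Theorem 2.1.** *(Convex criterion, see [10, 13]) Let $\lambda_0\le\dots\le\lambda_n$. Then $v_0$ is an ordered 1-median if and only if, for each edge $i$ of positive length, some permutation feasible at $v_0$ makes (1) nonnegative.*

Next consider flat stars. A leaf of weight zero can always be ranked lowest, and no point of its edge is better than $v_0$. We may thus delete it together with the first multiplier. After scaling, all leaves have weight 1. The case $w_0=1$ of the next criterion is due to Nguyen [10].

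**Theorem 2.2.** *(Criterion for flat stars) Let all leaves have weight 1, let $w_0\le1$, and let $0=\ell_0\le\ell_1\le\dots\le\ell_n$. Put $\Lambda=w_0\lambda_0+\sum_{j\ge1}\lambda_j$. Then $v_0$ is an ordered 1-median if and only if*

1. *$\ell_{r-1}=\ell_r$ for every $r\ge1$ with $2\lambda_r>\Lambda$, and*
2. *$\ell_1=0$ in case $(1-w_0)\lambda_1>\sum_{j\ge2}\lambda_j$.*

*Proof.* The sorted weighted distances from $v_i$ are $0$, $w_0\ell_i$, and then $\ell_j+\ell_i$ for the leaves $j\ne i$. This list is entrywise smallest for $i=1$. Moreover,

$$f(v_1)-f(v_0)=\ell_1\Big(\sum_{j\ge2}\lambda_j-(1-w_0)\lambda_1\Big).$$

Hence condition 2 says exactly that no leaf is better than $v_0$. If $\ell_{r-1}<\ell_r$, the initial slope on edge $r$ is $\Lambda-2\lambda_r$. So condition 1 is also necessary.

Assume both conditions. On edge $i$, the order is constant for $\ell_i/(1+w_0)\le t\le\ell_i$, so $f$ is linear there. It remains to consider $t\le\ell_i/(1+w_0)$, where $v_0$ has rank 0.

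Replace $\ell_i$ by $\ell_i-2t$ in the list $\ell_1,\dots,\ell_n$ and sort again. The $j$th entry becomes $\ell_j-d_j$, where $d_j\ge0$ and $\sum_jd_j=2t$. The distance of rank $j\geq 1$ is $\ell_j-d_j+t$. Thus

$$f(\rho_i(t))-f(v_0)=\Lambda t-\sum_{j\ge1}\lambda_jd_j.$$

This is nonnegative if $2\lambda_j\le\Lambda$ for all $j\ge1$. Otherwise let $2\lambda_r>\Lambda$. If $r\ge2$, then $\ell_r-d_r\ge\ell_{r-1}=\ell_r$, because only one entry was lowered. If $r=1$, then $\ell_1=0$ and $\ell_1-d_1+t\ge0$. In both cases $d_r\le t$, so

$$\sum_{j\ge1}\lambda_jd_j\le\lambda_rd_r+(\Lambda-\lambda_r)(2t-d_r)\le\Lambda t.\qquad\square$$

At most one index $r$ occurs in condition 1. If it is at least 2, then $\lambda_r>\lambda_1$ and condition 2 is void. The criterion therefore prescribes at most one tie $\ell_{r-1}=\ell_r$, and $r$ does not depend on the lengths.

## 3. The Inverse Ordered 1-Median Problem on Flat Stars

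**Theorem 3.1.** *The inverse ordered 1-median problem on flat stars can be solved with $O(n\log n)$ arithmetic operations and comparisons. Every algebraic computation tree for it has depth $\Omega(n\log n)$, even for unweighted stars, uniform costs and a single nonzero multiplier.*

*Proof.* Sort the lengths, and suppose that the prescribed tie $\ell_{r-1}=\ell_r$ fails. If $r=1$, take the cheapest way to reduce one edge to zero, if there is one. For $r\ge2$, put $a=\ell_{r-1}$ and $b=\ell_r$. For $s\in[a,b]$ define

$$F^+(s)=\min\{c_u^+(s-\ell_u):1\le u<r,\ s\le\ell_u+\bar p_u\},$$
$$F^-(s)=\min\{c_v^-(\ell_v-s):v\ge r,\ s\ge\ell_v-\bar q_v\},$$

with $\min\emptyset=\infty$. We claim that the optimal cost is the minimum of $F^++F^-$. This is the two-edge property of [10, Lemma 4.6].

Moving an edge $u<r$ and an edge $v\ge r$ to length $s\in[a,b]$ creates the tie. Conversely, suppose that a solution has its tie at a value $s$. At least $r$ new lengths are at most $s$, so one of them belongs to an edge $v\ge r$. Similarly, some edge $u<r$ has new length at least $s$. If $s\in[a,b]$, the cost is at least $F^+(s)+F^-(s)$. If $s<a$, it is at least $F^-(a)$, and $F^+(a)=0$. The case $s>b$ is symmetric. This proves the claim.

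The functions $F^\pm$ are lower envelopes of at most $n$ closed segments, computable in $O(n\log n)$ time by Hershberger's algorithm [8]. Segments consisting of one point occur only at $a$ or $b$ and are scanned directly. The value at a breakpoint does not exceed the one-sided limits. Hence one pass through the breakpoints, including $a$ and $b$, finds the minimum.

For the lower bound, Ben-Or [2] showed that deciding whether two sets of reals $\{\alpha_1,\dots,\alpha_m\}$ and $\{\beta_1,\dots,\beta_m\}$ intersect needs depth $\Omega(m\log m)$. An affine map, computed in linear time, puts all the numbers in $(0,1)$.

Take $m$ edges of lengths $2-\alpha_i$ that can be increased up to $3+\alpha_i$. Take $m$ edges of lengths $6-\beta_j$ that can be decreased down to $3+\beta_j$. Let $\lambda_{m+1}=1$ be the only nonzero multiplier. By the claim, the optimal uniform cost is

$$\min\{4+\alpha_i-\beta_j:\alpha_i\ge\beta_j\}.$$

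It equals 4 exactly when the sets intersect. □

## 4. The Problem on Stars with One Exceptional Weight

Throughout this section, fix one of the following weight patterns, with rational parameters.

- **Type C.** The center has weight $\omega>1$, and all leaves have weight 1.
- **Type L.** One leaf has weight $\omega>0$ with $\omega\ne1$. All other leaves have weight 1, and the center has weight $\omega_0\in[0,1]$.

The vertex of weight $\omega$ is called *exceptional*. Type L with $\omega_0=1$ is an unweighted star in which one leaf weight has been changed.

### 4.1. A problem on the line

An instance of the *line problem* consists of an integer $T$, a number $m\ge2$ of points, and a function $g:\{0,\dots,m\}\to\mathbb Z$. Point $j$ has a *range*, which is a closed interval in $(0,T)$ with integer endpoints, and an integer *origin* $o_j$ in its range. A point whose range is a singleton is *fixed*.

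A *placement* chooses $x_j$ in each range and costs $\sum_j|x_j-o_j|$. Write $N(s)=|\{j:x_j\le s\}|$. The placement is *admissible* if

$$\int_0^y g(N(s))\,ds\ge0\qquad\text{for all }y\in[0,T]. \tag{2}$$

**Lemma 4.1.** *An instance of the line problem can be transformed in polynomial time into a uniform-cost instance on a star of the fixed type. Admissible placements correspond to feasible solutions of the same cost. All numbers have bounded denominators and are polynomially bounded in $m$, $T$ and $\max|g|$. If $g$ takes only the values $0$ and $-1$, there are at most three distinct multipliers.*

*Proof.* Put $\varepsilon=\operatorname{sign}(\omega-1)$ and $\theta=T/|\omega-1|$. In type C let $D=0$. In type L let $D=T+1$, and give the exceptional leaf the fixed length $D/\omega$.

Represent point $j$ by a leaf of weight 1 and length $D+\varepsilon x_j$. Its initial length and bounds are given by the origin and range. Add leaves $v'$ and $v''$ of weight 1, with fixed lengths $a=D+T+1$ and $a+2\theta$.

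Let $\gamma=\max(1,\max|g|)$ and $G=\lceil4+\omega\rceil\gamma$. For $0\le k\le m$ set

$$\mu_k=\begin{cases}G+g(k),&\varepsilon=1,\\ G-g(m-k),&\varepsilon=-1,\end{cases}\qquad H=\sum_{k=0}^m\mu_k+(\omega+\omega_0)G.$$

In type C, the symbol $\omega_0$ is read as 0 in these formulas. The multipliers are $(\mu_0,\dots,\mu_m,G,H)$ in type C and $(G,\mu_0,\dots,\mu_m,G,H)$ in type L.

Consider the point at distance $t\in(0,\theta)$ along the edge to $v''$, and put $s=|\omega-1|t$. Subtract $t$ from every weighted distance, which preserves their order. The resulting values are:

- $(\omega_0-1)t\le0$ for the center in type L;
- $D+\varepsilon s$ for the exceptional vertex, and $D+\varepsilon x_j$ for leaf $j$;
- $a$ for $v'$, and $a+2\theta-2t>a$ for $v''$.

So the exceptional vertex and the $m$ leaves share the multipliers $\mu_0,\dots,\mu_m$. Unless $s$ equals some $x_j$, the exceptional vertex receives $G+\varepsilon g(N(s))$. By (1), the slope is

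$$\omega_0G+\sum_k\mu_k+(\omega-1)\big(G+\varepsilon g(N(s))\big)+G-H=|\omega-1|\,g(N(s)).$$

Integration shows that no point with $0\le t\le\theta$ on this edge is better than $v_0$ if and only if (2) holds.

We show that all other slopes are nonnegative. Consider $\rho_i(t)$ with $v_i=v''$ and $t>\theta$, or with $v_i\ne v''$ and $t>0$. Take $v'$ in the first case and $v''$ in the second. Its weighted distance exceeds that of $v_i$ and that of every vertex of weight below 1. Hence $H$ goes to a vertex other than $v_i$ whose weight is at least 1. Since $m\ge2$, we have $H\ge3(G-\gamma)+\omega G$. The slope is therefore at least

$$H-(1+\omega)(G+\gamma)\ge2G-(4+\omega)\gamma\ge0.$$

Thus $v_0$ is an ordered 1-median exactly when (2) holds. The remaining claims follow from the construction. □

**Example 4.2.** Let the center have weight 2. Take six leaves of weight 1, with lengths $0<\ell_1\le\dots\le\ell_4<10$, $\ell_5=11$ and $\ell_6=31$. Let $\lambda=(6,5,6,5,6,6,40)$. This is the construction for $g=(0,-1,0,-1,0)$. The center is an ordered 1-median exactly when $\ell_1=\ell_2$ and $\ell_3=\ell_4$. Thus one exceptional weight can prescribe several ties at once.

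### 4.2. Strong NP-hardness

A *program* is a sequence of instructions acting on a binary word. Each instruction specifies where it acts and is of one of three kinds.

- INSERT$(k,d)$ inserts any block of $k\ge1$ bits with exactly $d$ ones. Here $k$ is written in unary.
- DELETE removes two adjacent bits, and fails if they are equal.
- FLIP exchanges two adjacent bits, and fails if they are equal.

The word lengths do not depend on the choices made. We require the first and last words to be empty. The program is *executable* if the inserted blocks can be chosen so that no instruction fails.

**Lemma 4.3.** *Deciding whether a program is executable is NP-hard.*

*Proof.* See Appendix. □

The lemma is a sequential form of the hardness of planar graph orientation with prescribed in-degrees and synchronizers, due to the MIT Hardness Group [9]. The instruction FLIP plays the role of their synchronizer. Our task is to realize programs on a line with uniform costs. We control the cost by a potential function, as is usual for minimum cost flows.

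**Theorem 4.4.** *For every fixed weight pattern of type C or L, the inverse ordered 1-median problem on stars is strongly NP-hard, even with uniform costs and at most three distinct multipliers.*

*Proof.* Take a program with $h$ instructions and successive words $B_0,\dots,B_h$. Let $\Delta$ be the number of deletions. Each deletion removes exactly one 1. We may therefore assume that $\Delta$ ones are inserted in total, since otherwise the program is not executable.

We construct an instance of the line problem around 0 and translate it at the end.

**Sites and windows.** Instruction $i$ gets a *layer* of *sites*, one for each position of the longer of $B_{i-1}$ and $B_i$. Each position of $B_i$, for $0<i<h$, thus has a site in layer $i$, its *tail*, and a site in layer $i+1$, its *head*. The map from tails to heads preserves order. Every site is either a head or an *inserted* site.

Number the sites $1,\dots,M$, layer by layer and in word order within a layer. Note that $h\le M$. Put $R=M^2$, and give site $p$ of layer $i$ the coordinate

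$$z_p=(-1)^i(R+p).$$

Consecutive layers lie on opposite sides of 0.

If a DELETE or FLIP acts on sites $p$ and $p+1$, the closed unit interval between them is a *window*. Every other site is a window by itself. The windows are pairwise disjoint, and we denote their union by $U$. The *demand* $\delta_W$ of a window $W$ is 2 for a FLIP window and 1 otherwise.

**The potential.** Define integers $a_p$ layer by layer. If $p$ is a head with tail $q$, put $a_p=a_q+2q$. All sites of an inserted block get the value $a_{p'}+1$, where $p'$ immediately precedes the block in its layer. If there is no such site, they get 0.

By induction, $a_p$ is nondecreasing within a layer, with equality only inside an inserted block. Indeed, heads have values at least 2, and consecutive heads differ by at least 2. The largest value grows by at most $2M+1$ per layer, so $0\le a_p\le3M^2<4R$.

For $p$ in layer $i$ put $\alpha(z_p)=2iR+a_p$. Extend $\alpha$ linearly over each window, and define

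$$\pi(x)=\alpha(x)+|x|\qquad(x\in U).$$

These functions have two properties.

(a) On each side of 0, $\alpha$ is nondecreasing in $|x|$. Two distinct points on the same side have equal values only if they are sites of the same inserted block. Between different layers this follows from $a_p<4R$.

(b) If $p$ is a head with tail $q$, then $\pi(z_p)-\pi(z_q)=2R+p+q=|z_p|+|z_q|$.

**The points.** There are three kinds.

- Each position of each word gets a *wire*. Its origin is the tail, and its range is the interval between the tail and the head.
- Each INSERT$(k,d)$ gets $d$ *spares*. Their origin is the first site of the block, and their range is the interval spanned by the block.
- Each window gets *anchors*. A singleton window has one fixed anchor. A window $W$ with sites $p,p+1$ has $\delta_W(\pi(z_{p+1})-\pi(z_p))\ge1$ anchors, each with origin $z_{p+1}$ and range $W$.

There are $M-2\Delta$ wires and $\Delta$ spares. Their total number $M-\Delta$ equals the total demand.

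Let $n_W$ be $\delta_W$ plus the number of anchors of $W$. List the windows from left to right on the line, and let $Z$ be the set of partial sums of the numbers $n_W$, including 0. Put $g(k)=0$ for $k\in Z$ and $g(k)=-1$ otherwise.

**Admissible placements.** Condition (2) holds exactly when $N$ takes all its values in $Z$. In that case the number of occupied positions is at most the number of windows. Every window contains an anchor. Hence each window has exactly one occupied position $s_W$, no other position is occupied, and $N$ takes every value in $Z$.

Consequently, a placement is admissible if and only if each window $W$ has a position $s_W$ holding all its anchors and exactly $\delta_W$ other points.

**The cost.** For a wire or spare with origin $o$ placed at $x\in U$, define its *excess* as

$$e(x)=|x-o|+\pi(o)-\pi(x).$$

A spare can only occupy sites of its block. There $\alpha$ is constant and $|x-o|=|x|-|o|$, so its excess is zero.

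Consider a wire with tail $o$ and head $z$. If $x$ is on the side of $o$, then $|x|\le|o|$. Property (a) gives $\pi(x)\le\pi(o)$, so $e(x)\ge|x-o|$. If $x$ is on the side of $z$, then $|x|\le|z|$, and (b) gives

$$e(x)=\alpha(z)-\alpha(x).$$

A head is not an inserted site, so (a) makes this positive unless $x=z$. Thus the excess of a wire is nonnegative and vanishes exactly at its tail and its head.

In an admissible placement, the anchors of $W$ cost $\delta_W(\max_W\pi-\pi(s_W))$. The wires and spares together cost

$$\sum e(x)+\sum_W\delta_W\pi(s_W)-\sum\pi(o),$$

where the unlabelled sums run over all wires and spares. The terms $\pi(s_W)$ cancel. The total cost is $C+\sum e(x)$, where

$$C=\sum_W\delta_W\max_W\pi-\sum\pi(o)$$

is a constant. Therefore an admissible placement costs at most $C$ if and only if every wire lies at its tail or its head.

**Equivalence.** Given such a placement, read a wire at its head as 1 and a wire at its tail as 0.

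- A site unaffected by its instruction holds exactly one of its incoming and outgoing wires. The two bits are therefore equal.
- Each of the $k$ sites of an inserted block holds either its outgoing wire or a spare. There are $d$ spares, so exactly $d$ outgoing bits are 1.
- A DELETE window holds exactly one of its two incoming wires. The deleted bits therefore differ.
- A FLIP window holds two wires at one position. They must be the incoming and outgoing wires of one site, whose bit changes from 1 to 0. The other site holds no wire, so its bit changes from 0 to 1.

This is an execution of the program.

Conversely, given an execution, place the wires according to their bits and the spares at the inserted sites with bit 1. Each window then holds exactly its demand at a single position. Moving its anchors there gives an admissible placement of cost $C$.

There are $O(M^3)$ points, and $C$ is polynomially bounded in $M$. Translate by $R+M+1$, put $T=2(R+M+1)$, and apply Lemma 4.1. After scaling lengths and multipliers by constants, all data are polynomially bounded integers. □

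### 4.3. Feasibility and approximation

The next reduction uses numbers written in binary and does not restrict the number of distinct multipliers.

**Theorem 4.5.** *For every fixed weight pattern of type C or L, deciding whether the inverse ordered 1-median problem on a star has a feasible solution is NP-hard. Unless $P=NP$, no polynomial-time algorithm achieves any finite approximation ratio, even for uniform costs.*

*Proof.* We reduce from Subset Sum with distinct positive integers $\sigma_1>\dots>\sigma_k$ and a positive target $B\le S=\sum_i\sigma_i$; see [5, Theorem 34.15]. Put

$$a_i=S\sigma_i,\qquad b_i=(S+1)\sigma_i,\qquad r_{2i}=(B+2)(k+1-i),\qquad r_{2i-1}=r_{2i}+1.$$

The integer sequence $(c_1,\dots,c_{2k})=(b_1,a_1,\dots,b_k,a_k)$ is strictly decreasing. Define

$$V=\sum_jc_jr_j,\qquad K_1=\sum_ia_ir_{2i}+SB,\qquad K_2=V-B.$$

Both $K_1$ and $K_2$ are positive.

Take $2k$ movable points with origin 0, where point $j$ has range $[-1-r_j,1+r_j]$. Let $L_i$ be the $i$th largest of the numbers $\max(0,-1-x_j)$. Let $R_i$ be the $i$th largest of the numbers $\max(0,x_j-1)$. Put

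$$\Phi=\sum_{i=1}^ka_iL_i,\qquad\Psi=\sum_{i=1}^kb_iR_i.$$

We claim that a subset with sum $B$ exists if and only if some placement satisfies

$$\Phi\ge K_1,\qquad\Phi+\Psi\ge K_2. \tag{3}$$

Call a placement *paired* if, for every $i$, one of the points $2i-1,2i$ is at the left end of its range and the other is at the right end of its range. Let $I$ be the set of indices $i$ for which point $2i-1$ is on the left. Then

$$\Phi=K_1+S\Big(\sum_{i\in I}\sigma_i-B\Big),\qquad\Phi+\Psi=K_2+B-\sum_{i\in I}\sigma_i.$$

A paired placement thus satisfies (3) exactly when $\sum_{i\in I}\sigma_i=B$.

Now take any placement satisfying (3). Push every negative point to the left end of its range and every other point to the right end. While one side has more than $k$ points, move its innermost point to the other end of its range. Neither operation decreases $\Phi$ or $\Psi$.

We now have $R_i=r_{\tau(2i-1)}$ and $L_i=r_{\tau(2i)}$ for a permutation $\tau$. Summation by parts gives

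$$B\ge V-\Phi-\Psi=\sum_{j<2k}(c_j-c_{j+1})\sum_{l\le j}(r_l-r_{\tau(l)}).$$

Every term of the outer sum is nonnegative. If $\tau$ did not preserve some set $\{1,\dots,2i\}$ with $i<k$, the term $j=2i$ would be at least $r_{2i}-r_{2i+1}=B+1$. So the placement is paired, which proves the claim.

It remains to express (3) in the form (2). Put $Y=r_1+2$ and work on $[-Y,Y+1]$, to be translated afterwards. Add $2k+1$ fixed points at each of $-1,0,1,Y$.

Write $N(s)=(2k+1)z+\nu$ with $0\le\nu\le2k$. Then $\nu$ counts the movable points at or below $s$, and $z$ identifies the interval containing $s$. Define $g$ by the following table.

| $z$ | interval | $g((2k+1)z+\nu)$ | integral over the interval |
|---|---|---|---|
| 0 | $[-Y,-1)$ | $\sum_{i\le\min(\nu,k)}a_i$ | $\Phi$ |
| 1 | $[-1,0)$ | $-K_1$ | $-K_1$ |
| 2 | $[0,1)$ | $K_1$ | $K_1$ |
| 3 | $[1,Y)$ | $\sum_{i\le\min(2k-\nu,k)}b_i$ | $\Psi$ |
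| 4 | $[Y,Y+1]$ | $-K_2$ | $-K_2$ |

The running integral decreases only for $z=1$ and $z=4$. Its values at the ends of these intervals are $\Phi-K_1$ and $\Phi+\Psi-K_2$. Hence admissibility is equivalent to (3), and Lemma 4.1 proves the first assertion.

An approximation algorithm must return a feasible solution whenever one exists. Since (2) can be checked in polynomial time, such an algorithm would decide Subset Sum. □

**Corollary 4.6.** *Consider a class of stars with rational vertex weights that is closed under deleting and duplicating leaves. Let lengths, bounds, costs and nonnegative multipliers be part of the input. If every member is flat, the inverse problem is solvable in $O(n\log n)$ time. Otherwise it is strongly NP-hard even for uniform costs, and deciding feasibility is NP-hard.*

*Proof.* The first case is Theorem 3.1. A star that is not flat has a leaf of positive weight. Scale so that the largest leaf weight is 1. If $w_0>1$, deletion and duplication give all stars of a pattern of type C. Otherwise some leaf has weight in $(0,1)$, and we obtain a pattern of type L. Apply Theorems 4.4 and 4.5. □

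## 5. The Convex Case

Unless $P=NP$, the reductions of Section 4 cannot be carried out with nondecreasing multipliers.

**Proposition 5.1.** *Fix $k$. If the multipliers are nondecreasing and at most $k$ leaves have weight different from 1, the inverse problem on stars is solvable in polynomial time.*

*Proof.* Call $w_i\ell_i$ the *weighted length* of leaf $i$, and call leaves of weight 1 *unit leaves*. Let $X$ consist of 0 and all initial, smallest allowed and largest allowed weighted lengths. Thus $|X|\le3n+1$.

Suppose that a feasible solution uses a weighted length outside $X$. Shift all leaves having this value together, until they meet $X$ or another used value. The cost is linear during the shift, so we can choose a direction in which it does not increase. Feasible permutations remain feasible, so Theorem 2.1 continues to hold. By repetition, it suffices to use weighted lengths in $X$.

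Mark the value 0, the new weighted lengths of the non-unit leaves, and the largest new length of a unit leaf. The marks divide $[0,\infty)$ into at most $2k+4$ cells, each a point or an open interval. Enumerate the marks and all consistent numbers of unit leaves per cell. There are $n^{O(k+1)}$ choices.

Each choice determines whether Theorem 2.1 holds. A unit leaf satisfies its condition automatically if a longer unit leaf exists. Every other leaf lies at a mark. The choice determines the ranks and weights present at each mark, and all remaining ranks carry weight 1.

For each successful choice, assign the unit leaves to the cells by solving a transportation problem. The cost of an assignment is that of the cheapest allowed value of $X$ in the cell. Add the cost of the non-unit leaves, and return the best result. □

Bounding only the number of distinct weights is not enough.

**Theorem 5.2.** *Fix a rational $\omega>1$. With general costs, the inverse problem on stars with weights in $\{1,\omega\}$ is strongly NP-hard, even for nondecreasing multipliers of the form $(0,1,\dots,n-1,H)$.*

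*Proof.* We reduce from Vertex Cover [7]. Let the graph have vertices $1,\dots,\nu$, edge set $E$ and vertex cover number $\tau$. By adding isolated vertices, assume $\nu\ge2\omega$. Write each edge as $ij$ with $i<j$, and put

$$F(p)=2p^2+p-1,\qquad J=\sum_{ij\in E}\big(F(j)-F(i)\big).$$

The center has weight 1. Leaves of weight 1 are *light*, and those of weight $\omega$ are *heavy*. We describe each leaf by its weighted length and state costs per unit of weighted length.

- For each vertex $p$, there are $4p-2$ fixed light leaves at $p$. One further light leaf starts at $p+\frac12$ and can move down to $p$ at rate 2. Denote its new value by $y_p$.
- For each edge $e=ij$, a heavy leaf starts at $i$ and can move up to $j$ at rate $c_e=2(i+j)+1$. Denote its new value by $x_e$.
- A heavy *filler* starts at $\nu+1$ and can move up by any $u\le J$ at rate 1. There is one fixed light leaf at each of $\nu+2,\dots,\nu+1+J$.
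- A heavy *top* leaf is fixed at $\nu+J+2$.

Consider the $h=|E|+1$ heavy leaves other than the top leaf. The *score* of such a leaf is the number of light leaves at or below it. Let $P$ be the sum of the scores, and put

$$K=J+F(\nu)+1+\sum_{ij\in E}\big(F(i)+1\big).$$

The top leaf has rank $n$. The largest value of $\sum_{r<n}rw_{(r)}$ over feasible permutations is obtained by ranking heavy leaves last in every tie. It equals

$$\binom n2+(\omega-1)\left(\binom{h+1}2+P\right).$$

Choose $H$ so that $\omega H$ is this expression with $P=K$. Since $n\ge2\omega$, we have $H\ge n-1$. Every leaf other than the top leaf satisfies Theorem 2.1, because its term is at most $\omega H$. The top leaf satisfies it exactly when $P\ge K$. We show that the least cost of achieving $P\ge K$ is $J+\tau$.

Write $[\cdot]$ for the indicator of a condition. With $p=\lfloor x_e\rfloor$, the score of the leaf of $e$ is $s_e=F(p)+[y_p\le x_e]$. The filler has score $F(\nu)+1+\lfloor u\rfloor$.

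Given a minimum vertex cover, set $y_p=p$ for its vertices, at total cost $\tau$. Put the leaf of each edge $ij$ at a covering endpoint $p$. This costs $F(p)-F(i)$ and gives score $F(p)+1$. Move the filler so that it and the edge leaves together cost $J$. Then $P=K$.

Conversely, take a solution with $P\ge K$. Let $\eta_p=1-2(y_p-p)$ be the cost paid for vertex $p$. For $e=ij$ and $p=\lfloor x_e\rfloor$, define

$$\xi_e=c_e(x_e-i)-\big(s_e-F(i)-1\big)=c_e(x_e-p)+2(p-i)(j-p)+[y_p>x_e]\ge0.$$

Since $P\ge K$ and $u\ge\lfloor u\rfloor$, the total cost is at least $J+\sum_p\eta_p+\sum_e\xi_e$.

We build a vertex cover. For each edge with $\xi_e\ge1$, choose either endpoint and charge it to $\xi_e$. If $\xi_e<1$, then $p=\lfloor x_e\rfloor$ is an endpoint of $e$ and $y_p\le x_e$. Hence $\xi_e\ge2(y_p-p)=1-\eta_p$. Choose $p$, if it has not yet been chosen, and charge it to $\eta_p+\xi_e\ge1$. No term is charged twice, so $\sum_p\eta_p+\sum_e\xi_e\ge\tau$.

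The number of leaves and all numerical data are polynomially bounded, and the denominators depend only on $\omega$. Scaling gives strong *NP*-hardness. □

## 6. Conclusions and Outlook

The quadratic algorithm of [10] can be accelerated to $O(n\log n)$, which is optimal for algebraic computation trees, and extended to flat stars. For general multipliers, flat stars form the largest polynomially solvable class closed under deleting and duplicating leaves, unless $P=NP$. For nondecreasing multipliers, two weight values already cause strong *NP*-hardness under general costs.

Two questions remain open.

- Theorem 4.5 uses large numbers. Can feasibility with one exceptional weight be decided in pseudo-polynomial time?
- Does Theorem 5.2 also hold for uniform costs?

## Appendix

**Proof of Lemma 4.3.** Write $\bar x=1-x$. We first build five routines.

1. TEST$(k,d)$ removes $k$ adjacent bits, and can succeed exactly when they contain $d$ ones. Apply INSERT$(k,k-d)$ immediately to their right, followed by $k$ nested deletions across the boundary. These succeed exactly when the inserted block is the reversed complement of the original one.

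2. MIX$(k)$ replaces $k$ adjacent bits by any block of $k$ bits with the same number of ones. Apply INSERT$(2k,k)$ to their right, followed by $k$ nested deletions. If the original block has $d$ ones, the first half of the inserted block must be its reversed complement, which has $k-d$ ones. The surviving half is an arbitrary block with $d$ ones.

3. COPY turns $x$ into $\bar x\,x\,x$. Apply INSERT$(2,1)$ to obtain $x\,u\,\bar u$, and FLIP the first two bits. The flip forces $u=\bar x$.

4. EQUAL leaves $x\,y$ unchanged, and can succeed exactly when $x=y$. Apply COPY to $y$ to obtain $x\,\bar y\,y\,y$, and DELETE the first two bits.

5. SWAP turns $x\,y$ into $y\,x$ for arbitrary bits. Apply COPY to obtain $\bar x\,x\,x\,y$. Apply MIX to the last three bits and EQUAL to the last two. The result is $\bar x\,p\,q\,q$ with $p+2q=y+2x$, so $p=y$ and $q=x$. Now MIX the first two bits and DELETE the middle two. The deletion forces the second bit to be $\bar x$, so the first is $y$. The result is $y\,x$.

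We reduce from Positive 1-in-3 SAT [15; 7, problem LO4]. Each clause consists of three unnegated variables, exactly one of which must be true.

For a variable with $k\ge1$ occurrences, apply INSERT$(2k,k)$ at the end of the word. Then apply EQUAL to all consecutive pairs among the first $k$ new bits. This produces $k$ copies of a freely chosen bit $x$, followed by $k$ copies of $\bar x$.

With quadratically many uses of SWAP, rearrange the word into one block $x\,y\,z\,\bar x\,\bar y\,\bar z$ for each clause. Remove the two halves of each block by TEST$(3,1)$ and TEST$(3,2)$. The program has polynomial size, ends with the empty word, and is executable exactly when the formula has a 1-in-3 assignment. □
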